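# Divergence and convergence of the serious iterates of an infeasible proximal bundle algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the serious iterates of the infeasible proximal bundle method for nonconvex constrained optimization converge when the data are semialgebraic. They need not. For every descent parameter $m\in(0,1)$ we construct a problem on a compact convex subset of $\mathbb R^5$, with a quadratic objective and one quadratic constraint. From a suitable starting point, and with suitable constant parameters, the method takes only serious steps and accumulates at every point of a circle. We then give three conditions, each of which yields a path of finite length: the iterates never become feasible, a constraint qualification holds at one accumulation point, or $m=1$. These results assume regular semialgebraic data, bounded parameters, the full predicted decrease in the descent test, and restrictions on the linearization errors and aggregate planes, which are stronger for $m=1$. A polynomial example shows that unrestricted reuse of aggregate planes can even lead to a nonstationary limit.

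**Keywords** Nonconvex optimization · Proximal bundle method · Improvement function · Łojasiewicz inequality · Fritz John point

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52 · 65K05

## 1 Introduction

This paper concerns the problem
$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$
where $X\subseteq\mathbb R^n$ is convex and compact, and $f,g:\mathbb R^n\to\mathbb R$ are regular locally Lipschitz functions.

Sagastizábal and Solodov [16] solved the convex case by applying a bundle method to the improvement function, from an arbitrary starting point. Nonconvex constrained bundle methods were developed in [7,12]. Hoseini Monjezi and Nobakhtian [10] combined the infeasible approach with the redistributed model of [8,9] and with explicit aggregation formulas. Their analysis uses no constraint qualification. Its conclusion concerns accumulation points, which may be merely Fritz John points.

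It is natural to ask whether there is only one accumulation point. Descent methods can spiral on general smooth functions [1], and a prescribed spiral has recently been used against a splitting method [19]. For semialgebraic data, however, the Łojasiewicz inequality [4,11] usually gives a path of finite length [1,3,13]; see [2] for bundle methods under an error bound. For nonconvex functional constraints, Bolte and Pauwels [6] proved convergence of several SQP methods under Mangasarian–Fromovitz type conditions. Such conditions can be enforced by perturbing the constraints [5]. These results do not cover the degenerate points admitted in [10].

Our main result, Theorem 1, shows that the algorithm of [10] can circle forever on a problem with quadratic data. This happens for every $m<1$, with all steps accepted and with objective values decreasing to the optimal value. Two features of the method cause it. First, the predicted decrease contains the slack $|g(x^k)|$, here of order $k^{-2}$. When $m<1$, part of this slack pays for the model error of steps of length about $1/k$. Second, the tilted plane of the previous serious iterate acts as a momentum term and gives these steps a common sense of rotation. The starting point is special, and we make no claim about generic starts.

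Theorem 2 shows which features of the example are essential. For semialgebraic data, and in the settings listed in Sect. 5, the path has finite length if the iterates stay infeasible or if one accumulation point satisfies a constraint qualification. In the first case the objective need not be semialgebraic. Under a stronger rule for the convexification parameter, the same holds whenever $m=1$, so this value is an exact threshold.

Theorem 2 departs from [10] in two ways. Its predicted decrease has an additional term on the boundary of $X$, and the reuse of aggregate planes is restricted. Example 1 shows that some such restriction is needed, and that it is also needed in [10, Theorem 1].

Section 2 collects the tools and Sect. 3 recalls the algorithm. The counterexamples are in Sect. 4, the positive results in Sect. 5, and the conclusions in Sect. 6.

## 2 Preliminaries

We write $\partial$ for the Clarke subdifferential, $N_X$ for the normal cone, and $s^+=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from line to line.

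If $f$ and $g$ are lower-$C^2$, then by [15, Theorem 10.33] and compactness there is $\rho\ge0$ such that
$$\varphi(x)\ge\varphi(y)+\langle\xi,x-y\rangle-\tfrac\rho2\|x-y\|^2 \tag{2}$$
for all $x,y\in X$, $\varphi\in\{f,g\}$ and $\xi\in\partial\varphi(y)$.

We use the following facts from semialgebraic geometry [20]. Sets defined from semialgebraic data by first-order formulas are semialgebraic, and semialgebraic families of nonempty sets have semialgebraic selections. A semialgebraic function $p:(0,\varepsilon)\to\mathbb R$ is $C^1$ and monotone near $0$. There it either vanishes or has a convergent Puiseux expansion. Hence, as $\tau\downarrow0$, we have $p'(\tau)=O(|p(\tau)|/\tau)$, and $p'(\tau)=o(1/\tau)$ if $p$ is bounded.

We also need the center manifold theorem [18, Chap. 5, Appendix III]. Let $T$ be an analytic local diffeomorphism with a fixed point $s^*$. Let $E^c$ be the sum of the generalized eigenspaces of $DT(s^*)$ for the eigenvalues of modulus one. Then there is a $C^2$ manifold $W$ through $s^*$, tangent to $E^c$, such that $T(s)\in W$ for all $s\in W$ near $s^*$. It contains all fixed points near $s^*$.

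### 2.1 The improvement function

Put $h(y,x)=\max\{f(y)-f(x),\,g(y)\}$. A point $x\in X$ is *stationary* if $0\in\partial h(\cdot,x)(x)+N_X(x)$. By regularity, this means that for some $\lambda\in[0,1]$,
$$0\in\lambda\partial f(x)+(1-\lambda)\partial g(x)+N_X(x),\qquad g^+(x)=(1-\lambda)g(x). \tag{3}$$
We call $x$ *qualified* if $g(x)<0$ or $0\notin\partial g(x)+N_X(x)$.

## 3 Description of the algorithm

### 3.1 Model function

Let $x=x^k$ be the current serious iterate, called the center. A bundle point $y^j$ carries subgradients $\xi^j_\varphi\in\partial\varphi(y^j)$ for $\varphi\in\{f,g\}$. Put
$$e^j_\varphi=\varphi(x)-\varphi(y^j)-\langle\xi^j_\varphi,x-y^j\rangle,\qquad b_j=\tfrac12\|y^j-x\|^2 .$$
At iteration $l$ this point contributes two oracle planes,
$$\begin{aligned}
\ell^j_f(y)&=f(y^j)-f(x)+\langle\xi_f^j,y-y^j\rangle+\tfrac{\eta_l}2\big(\|y-x\|^2-\|y-y^j\|^2\big),\\
\ell^j_g(y)&=g(y^j)+\langle\xi_g^j,y-y^j\rangle+\tfrac{\eta_l}2\big(\|y-x\|^2-\|y-y^j\|^2\big).
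\end{aligned}\tag{4}$$
The model $H_l$ is the maximum of the oracle planes and of the aggregate planes in the bundle.

For a fixed $\omega>0$, the rule [10, (7)] for the convexification parameter reads
$$\eta_l\ge2\omega,\qquad \max\{\ell^j_f(x),\ell^j_g(x)\}\le g^+(x)-\omega b_j\quad\text{for all bundle points}. \tag{5}$$
It is implied by the following rule, of the type used in [9]:
$$\eta_l\ge2\omega,\qquad \min\{e^j_f,e^j_g\}+\eta_lb_j\ge\omega b_j\quad\text{for all bundle points}. \tag{6}$$

The trial point $y^l$ solves
$$\min_{y\in X}\ H_l(y)+\tfrac{\mu_l}2\|y-x\|^2. \tag{7}$$
Thus some convex combination $\hat\ell_l$ of the planes active at $y^l$ satisfies $\nabla\hat\ell_l+v_l=\mu_l(x-y^l)$ with $v_l\in N_X(y^l)$. This is the aggregate plane.

### 3.2 Acceptance test

The predicted decrease is
$$\begin{aligned}\delta_l&=g^+(x)-H_l(y^l)-\tfrac{\mu_l}2\|y^l-x\|^2\\&=g^+(x)-\hat\ell_l(x)+\langle v_l,y^l-x\rangle+\tfrac{\mu_l}2\|y^l-x\|^2 .\end{aligned} \tag{8}$$
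The step is serious if
$$h(y^l,x)\le g^+(x)-m\delta_l, \tag{9}$$
and null otherwise. In [10] the nonnegative term $\langle v_l,y^l-x\rangle$ is omitted from (8). It vanishes when $y^l$ is interior to $X$.

### 3.3 Updating the model

After a serious step the aggregate planes are either discarded or *transported*. The transport formulas [10, (14a), (14b)] replace a plane $\ell$ by
$$\ell(y)+\tfrac{\eta_l}2\big(\|y-x^{k+1}\|^2-\|y-x^k\|^2\big)-\big(f(x^{k+1})-f(x^k)\big)^+. \tag{10}$$
When $\eta_l$ is constant, (10) turns an oracle plane into the oracle plane of the same point at the new center, minus a nonnegative constant.

### 3.4 Statement of the algorithm

**Algorithm 1**

- **Step 1** Choose $m\in(0,1]$, $\omega>0$, $|\mathcal L|_{\max}\ge3$ and $x^0\in X$. The bundle consists of $x^0$. Set $k=l=0$.
- **Step 2** Choose $\eta_l$ satisfying (5) and $\mu_l>0$, and solve (7).
- **Step 3** Stop if $\delta_l=0$.
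- **Step 4** Apply the test (9).
- **Step 5** If the bundle has at least $|\mathcal L|_{\max}$ elements, delete at least two of them, but not $x^k$. In any case add $y^l$ and $\hat\ell_l$.
- **Step 6** If the step is serious, set $x^{k+1}=y^l$, transport or discard the aggregate planes, and increase $k$.
- **Step 7** Increase $l$ and return to Step 2.

The method of [10] is the version with $m<1$, transport, and the smaller predicted decrease.

We say that the deletion rule has *memory $N$* if, as long as all steps are serious, no element enters more than $N$ models. For $|\mathcal L|_{\max}=3$ the memory is $2$. Deleting the oldest elements first gives finite memory for every $|\mathcal L|_{\max}$.

## 4 Divergence of the serious iterates

**Theorem 1** *Let $m\in(0,1)$ and $N\ge2$. There are quadratic polynomials $f,g$ on $\mathbb R^5$, a compact convex semialgebraic set $X$ and a point $x^0\in X$ with the following property. Run Algorithm 1 with $\omega=7/2$, $\mu_l\equiv1$, the least $\eta_l$ allowed by (5), and any deletion rule of memory $N$. Then:*

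*(i) every step is serious, $\eta_l\equiv7$, and $g(x^k)<0$ for $k\ge1$;*

*(ii) the accumulation points of $\{x^k\}$ form a circle, which is the solution set of (1).*

*This holds for both versions of the predicted decrease, and whether the aggregate planes are transported or discarded.*

We first construct a rotating orbit in $\mathbb R^4$. The fifth variable serves only to start this orbit from a bundle with one point.

### 4.1 A rotating orbit

Write $p=(z,u,t)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Let $X_0=\{\|z\|\le1,\ |u|\le1,\ 0\le t\le1\}$ and
$$F(p)=\tfrac12(1-\|z\|^2)+\tfrac{15}2u^2+7t,\qquad G(p)=\tfrac12(1-\|z\|^2)+10u^2-\tfrac72t^2 .$$
For $\eta=7$, the planes (4) of a point $p'$ at a center $p$ are
$$\begin{aligned}
\ell_F(y)&=F(y)-F(p)+\tfrac72\|y-p\|^2-\tfrac12Q_F(y-p'),\\
\ell_G(y)&=G(y)+\tfrac72\|y-p\|^2-\tfrac12Q_G(y-p'),
\end{aligned}\tag{11}$$
where
$$Q_F(z,u,t)=6\|z\|^2+22u^2+7t^2,\qquad Q_G(z,u,t)=6\|z\|^2+27u^2 .$$

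**Lemma 1** *Fix $a>0$. For every small $\varepsilon>0$ there is a sequence $p^k=(z_k,u_k,t_k)\in X_0$, $k\ge0$, with $\|z_k\|=1$, $t_0=t_1=\varepsilon$ and $t_k\downarrow0$, such that the following hold for $k\ge1$.*

*(i) At the center $p^k$, take as model the maximum of the $F$-plane of $p^k$, the $G$-plane of $p^k$ and the $G$-plane of $p^{k-1}$. Then $p^{k+1}$ solves (7) on $X_0$ with $\mu=1$, and all three planes are active.*

*(ii) Let $q_k=u_k-u_{k-1}$, and let $\gamma_k$ be the oriented angle from $z_{k-1}$ to $z_k$. With constants depending only on $a$,*
$$t_{k+1}=t_k-\tfrac12t_k^2+O(t_k^3),\qquad |q_k|/t_k=a+O(\varepsilon),$$
$$u_k/q_k=\tfrac12+O(t_k),\qquad \gamma_k/|q_k|=\sqrt{3/2}+O(t_k).$$

*Proof* **The optimality system.** Denote three consecutive points by $p_-,p,p_+$, with increments $q,q_+$ and angles $\gamma,\gamma_+$. The three planes have slopes
$$(-z,15u,7),\qquad(-z,20u,-7t),\qquad(-z-6(z-z_-),\,20u-27q,\,-7t).$$
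Give them the weights $\lambda$, $1-\lambda-\sigma/3$ and $\sigma/3$. With a multiplier $\nu$ for the constraint $\|z\|\le1$, the $z$-part of the optimality condition is
$$(1+\nu)z_+=2\big(z+\sigma(z-z_-)\big).$$
For $\sigma\ge0$ it determines a unit vector $z_+$ and a multiplier $\nu\ge1$, and
$$\gamma_+=\arctan\frac{\sigma\sin\gamma}{1+\sigma(1-\cos\gamma)}=\gamma\,(\sigma+O(\gamma^2)).$$

Introduce the variables
$$A=\frac{|q|}t,\qquad U=\frac uq,\qquad P=\frac\gamma{|q|},\qquad r=-\frac{q_+}q,\qquad E=\frac{t-t_+}{t^2},$$
so that $\gamma=APt$. The remaining conditions are
$$\begin{aligned}
r&=(20-5\lambda)U-9\sigma,\\
7(1+t)\lambda&=7t+t^2E,\\
7(1+t)E&=\tfrac72-5A^2U(2U-r),\\
9(2r-1)&=2P^2\big(1+2\sigma+O(t^2)\big).
\end{aligned}\tag{12}$$
The first two equations are the $u$- and $t$-parts of the optimality condition. The third says that the two planes of $p$ agree at $p_+$. The fourth says that $Q_G(p_+-p_-)=Q_G(p_+-p)$. Its last factor stands for the analytic function $2(\cos\gamma_+-\cos(\gamma+\gamma_+))/\gamma^2$.

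At $s^*=(t,A,U,P)=(0,a,\frac12,\sqrt{3/2})$, system (12) has the solution $r=\sigma=1$, $\lambda=0$, $E=\frac12$. The Jacobian in these four unknowns is nonsingular, since the first and fourth equations contribute the matrix $\left(\begin{smallmatrix}1&9\\18&-6\end{smallmatrix}\right)$ in $(r,\sigma)$. So the unknowns are analytic functions of $(t,A,U,P)$ near $s^*$.

For small $t>0$ all three weights are positive, and $p_+$ satisfies (i). The next state is given by the analytic map
$$T:\quad t_+=t(1-tE),\quad A_+=\frac{Ar}{1-tE},\quad U_+=1-\frac Ur,\quad P_+=\frac{P(\sigma+O(t^2))}r. \tag{13}$$

**Linearization.** Every point $(0,A,\frac12,\sqrt{3/2})$ near $s^*$ is fixed by $T$. On $\{t=0\}$ the pair $(U_+,P_+)$ does not depend on $A$. Differentiating (12) there, with $\zeta=\log P$, gives
$$d\sigma=3\,dr-3\,d\zeta,\qquad 28\,dr=20\,dU+27\,d\zeta .$$
Therefore
$$dU_+=-\tfrac9{14}\,dU+\tfrac{27}{56}\,d\zeta,\qquad d\zeta_+=\tfrac{10}7\,dU-\tfrac1{14}\,d\zeta .$$
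This block has the eigenvalues $(-5\pm\sqrt{151})/14$, approximately $0.52$ and $-1.23$.

In the order $t,(U,P),A$, the matrix $DT(s^*)$ is block triangular, and its other two eigenvalues equal $1$. Thus $T$ is a local diffeomorphism. The plane $E^c$ contains the $A$-axis. It is not contained in $\{t=0\}$, where the eigenvalue $1$ is simple. Hence a center manifold is a $C^2$ graph $(U,P)=\Psi(t,A)$. Since it contains the fixed points, $\Psi(0,\cdot)$ is constant, and so $\partial_A\Psi=O(t)$.

**Dynamics on the center manifold.** On this graph, (12) gives $r,\sigma=1+O(t)$, $E=\frac12+O(t)$ and $\lambda=t+O(t^2)$. Thus $t_+-t=O(t^2)$ and $A_+-A=O(t)$. By invariance,
$$(U_+,P_+)-(U,P)=\Psi(t_+,A_+)-\Psi(t,A)=O(t^2).$$
By (13) this means that $\sigma=r+O(t^2)$ and $U=r/(1+r)+O(t^2)$. The first equation of (12) becomes $10(1+r)=20-5\lambda+O(t^2)$, that is, $r=1-\frac t2+O(t^2)$. The factor $1-tE$ has the same expansion. Consequently
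$$t_+=t-\tfrac12t^2+O(t^3),\qquad A_+=A+O(t^2).$$

Choose $p^0,p^1$ that realize the state $(\varepsilon,a,\Psi(\varepsilon,a))$. As long as the orbit stays near $s^*$, we have $t_k^2\le4(t_k-t_{k+1})$. Hence $\sum t_k^2\le4\varepsilon$ and $|A_k-a|=O(\varepsilon)$. For small $\varepsilon$ the orbit therefore stays near $s^*$ forever, and (ii) follows. □

### 4.2 Proof of Theorem 1

We choose $a$ small in terms of $m$ and $N$, then $\varepsilon$ small, and then a constant $M$ large. The constants in $O(a^2)$ depend only on $N$, and $o(1)$ refers to $\varepsilon\to0$, uniformly in $k$. By Lemma 1,
$$G(p^k)=-\big(\tfrac72-\tfrac52a^2+o(1)\big)t_k^2,\qquad \|p^{k+1}-p^k\|^2=\big(\tfrac52a^2+o(1)\big)t_k^2 . \tag{14}$$

**The data.** The function $\Phi(p)=G(p)-\frac12Q_G(p-p^0)$ has Hessian $-7I$. Put
$$\tilde p=p^1+\tfrac18\big(\nabla\Phi(p^1)+(z_1,0,0)\big)=\Big(\tfrac14z_1+\tfrac34z_0,\ u_1+\tfrac{20u_1-27q_1}8,\ \tfrac\varepsilon8\Big)\in X_0 .$$
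Let $X=X_0\times[0,1]$, $w_0=\varepsilon/2$ and $x^0=(\tilde p,w_0)$. Let $\psi(p,w)$ be the first-order Taylor polynomial at $x^0$ of $(\Phi(p)-\frac72w^2-G(p))/w$. Define
$$f(p,w)=F(p)+Mw^2,\qquad g(p,w)=G(p)+w\,\psi(p,w)+Mw .$$

At $x^0$, the function $g$ has the same value and gradient as $\Phi(p)-\frac72w^2+Mw$. So for $\eta=7$ the $g$-plane of $x^0$ at any center $x$ is
$$\ell^0_g(y)=\Phi(p)-\tfrac72w^2+Mw+\tfrac72\|y-x\|^2,\qquad y=(p,w).$$
When $x$ and $y$ lie in $\{w=0\}$, this is the $G$-plane of $p^0$.

On $X\cap\{w=0\}$ the $f$-plane of $x^0$ is at most $C-Mw_0^2$, with $C$ independent of $M$. For large $M$ it is therefore inactive at all the points below and satisfies (5). For large $M$, all $g$-planes also have positive slope in $w$.

We prove by induction that $x^k=(p^k,0)$ for $k\ge1$.

**The first iteration.** Here $\eta_0=7$. At $(p^1,0)$, the gradient of $\ell^0_g+\frac12\|\cdot-x^0\|^2$ is $(-z_1,0,0,M-8w_0)$, which belongs to $-N_X(p^1,0)$. So this point solves (7), and the aggregate plane is $\ell_g^0$.

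The model value at $(p^1,0)$ does not depend on $M$, while $g(x^0)\to\infty$ as $M\to\infty$. Since $m<1$, the right side of (9) is positive for large $M$. The left side is negative, so the step is serious.

**The parameter $\eta_k$.** Let the center be $x^k=(p^k,0)$, $k\ge1$. The bundle contains $x^k$ and $x^{k-1}$, and all its points $x^j$ have $j>k-N$. We check (5) for $\eta=7$.

For the $f$-planes with $j\ge1$ it follows from $Q_F\ge6\|\cdot\|^2$. By (11) and (14), each $g$-plane is at most $G(p^k)\le-3t_k^2$ at the center. Moreover, $\|x^0-x^1\|^2=(\frac{65}{64}+O(a^2))\varepsilon^2$. Together with (14), this gives $\|x^j-x^k\|^2\le\frac32t_k^2$ for all bundle points. Hence $\omega b_j\le\frac{21}8t_k^2<3t_k^2$. So (5) holds with $\eta_k=7=2\omega$, which is the least possible value.

**The trial point.** The three planes of Lemma 1 have nonnegative slope in $w$. Thus $y=(p^{k+1},0)$ solves (7) for the model formed by these planes. We show that every other plane is strictly lower at $y$.

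In units of $q_k^2$, and up to $o(1)$, Lemma 1(ii) gives
$$Q_G(p^{k+1}-p^k)=36,\qquad Q_F(p^{k+1}-p^k)=31 .$$
For $1\le i\le\min\{k,N+1\}$, the $z$-part alone contributes $9(i+1)^2$ to both $Q_G(p^{k+1}-p^{k-i})$ and $Q_F(p^{k+1}-p^{k-i})$. By (11), the $f$-planes with $i\ge1$ and the $g$-planes with $i\ge2$ are strictly lower at $y$.

Now consider transported aggregate planes. Since $f$ decreases, the one formed at iteration $0$ remains a copy of $\ell_g^0$. One formed at an iteration $j$ with $\max\{1,k-N\}\le j<k$ was a convex combination of the three planes active at that time. Its weight on the $g$-plane of $x^{j-1}$ was positive, since otherwise $z_{j+1}$ would be parallel to $z_j$. By Sect. 3.3, it is now bounded by the same combination of oracle planes at $x^k$. The plane of $x^{j-1}$ has $i\ge2$, so this combination is strictly lower at $y$.

Hence $y$ is the trial point.

**The test.** By (11) and (14), both $h(y,x^k)$ and $H_k(y)$ have the form
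$$-\big(\tfrac72+O(a^2)+o(1)\big)t_k^2 .$$
Both versions of the predicted decrease lie in $(0,-H_k(y)]$. So (9) holds when $a$ is small in terms of $1-m$. This completes the induction and proves (i).

**The accumulation points.** Since $1/t_{k+1}-1/t_k\to\frac12$, we have $t_k\sim2/k$. Thus $u_k\to0$, and the positive angles $\gamma_k$ tend to zero with $\sum\gamma_k=\infty$. The accumulation points therefore form the circle $\{\|z\|=1,\ u=t=w=0\}$. On $X$, the function $f$ is nonnegative and vanishes exactly on this circle, where $g=0$. This proves (ii). □

**Remark 1** Once $x^0$ has left the bundle, the run also satisfies (6). Indeed, the difference $d$ between a bundle point and the center then has a $t$-component negligible beside its $z$-component. Hence $Q_F(d),Q_G(d)\ge\frac72\|d\|^2$.

### 4.3 Transported planes

Aggregate planes play no role in Theorem 1, but they can cause a different failure. Rule (5) does not check them, so a transported plane can act as a constraint that is absent from the problem.

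**Example 1** Let $X$ be the disc of radius $10$ in $\mathbb R^2$. Take $g\equiv-100$, $\omega=\mu_l=1$, $|\mathcal L|_{\max}=4$, and any $m$. Let $x^0,\dots,x^6$ be
$$(1,0),\ (3,0),\ (3,1),\ (3,2),\ (2,2),\ (1,2),\ (0,2).$$
For $k\ge6$ let $x^k=(0,1+s_k)$, where $s_6=1$ and $s_{k+1}=s_k(1+s_k)/(3+2s_k)$. Put $\Delta_k=x^{k+1}-x^k$.

By Hermite interpolation there is a polynomial $f(y)=y_2+y_1^2\,p(y)$ with
$$\nabla f(x^k)=-\Delta_k,\qquad f(x^k)=f(x^{k+1})+\|\Delta_k\|^2\qquad(k\le5).$$
The numbers $c_k=\langle\nabla f(x^k),\Delta_k\rangle=f(x^{k+1})-f(x^k)$ are nondecreasing, and $\langle\Delta_{k-1},\Delta_k\rangle\ge0$.

Transport the aggregate planes, and at each deletion keep only the center and the first aggregate plane. We claim that the algorithm, with the least $\eta_l$, generates $\{x^k\}$.

All linearization errors in the bundle vanish, except that of $x^0$ at $k=2$, where $e=-1$ and $b=5/2$. So $\eta_l\equiv2$. At the center $x^k$ the first aggregate plane is
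$$1-\|y\|^2+\|y-x^k\|^2 .$$
At $y=x^{k+1}$ the planes take the following values.

- The $f$-plane of $x^k$ equals $c_k$.
- The first aggregate plane is below $c_k$ for $1\le k\le5$, and equals $c_k$ for $k\ge6$.
- The $f$-plane of $x^{k-1}$ equals $\langle\nabla f(x^{k-1}),\Delta_k\rangle-\|\Delta_{k-1}\|^2-2\langle\Delta_{k-1},\Delta_k\rangle\le c_k$.
- The latest aggregate plane equals $c_{k-1}-\|\Delta_{k-1}\|^2-3\langle\Delta_{k-1},\Delta_k\rangle\le c_k$.
- The $f$-plane of $x^0$ at $k=2$ equals $-6$, and all $g$-planes are at most $-96$.

For $k\le5$, the vector $-\Delta_k$ is the slope of an active plane. For $k\ge6$, it lies between the active slopes $(0,1)$ and $-2x^k$. So $x^{k+1}$ solves (7). The step is serious because $h(x^{k+1},x^k)=c_k=H_k(x^{k+1})$.

The iterates converge to $(0,1)$, where $\nabla f=(0,1)$. This point is not stationary.

The hypotheses of [10, Theorem 1] hold in this example, so that theorem needs a restriction on transport or deletion. The comparison with the upper envelope model in [10, Lemma 5(ii)] is verified there only for oracle planes.

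## 5 Convergence analysis

In this section $m\in(0,1]$ and $\delta_l$ is given by (8). We assume that $\eta_l\le\bar\eta$, that $0<\underline\mu\le\mu_l\le\bar\mu$, and that $\mu_{l+1}\ge\mu_l$ after a null step. We also assume one of the following settings.

- **(S1)** $f,g$ are lower-$C^2$, and aggregate planes are discarded at serious steps.
- **(S2)** Rule (6) holds for all but finitely many $l$, and aggregate planes are discarded at serious steps.
- **(S3)** $f,g$ are lower-$C^2$, and $\eta_l\equiv\eta\ge\max\{\rho,\omega\}+\omega$. Aggregate planes may be transported.

In (S1), the least $\eta_l$ allowed by (5) or (6) is automatically bounded. In (S2), the functions need only be regular and locally Lipschitz.

### 5.1 A residual and a Łojasiewicz inequality

Fix $x\in X$ and $\lambda\in[0,1]$. Consider finitely many points $y_j\in X$, functions $\varphi_j\in\{f,g\}$, subgradients $\xi_j\in\partial\varphi_j(y_j)$, and convex weights $\alpha_j$ with total weight $\lambda$ on $f$. Put $e_j=\varphi_j(x)-\varphi_j(y_j)-\langle\xi_j,x-y_j\rangle$. Take also $y\in X$ and $v\in N_X(y)$. Let $R(x,\lambda)$ be the infimum, over all these choices, of
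$$\Big\|\sum_j\alpha_j\xi_j+v\Big\|^2+\sum_j\alpha_j\big(|e_j|+\|y_j-x\|^2\big)+\langle v,y-x\rangle+\|y-x\|^2 . \tag{15}$$

By Carathéodory's theorem, $n+2$ points for each function suffice. Hence $R$ is semialgebraic when the data are. By compactness, if $(x^k,\lambda_k)\to(x,\lambda)$ and $R(x^k,\lambda_k)\to0$, then the inclusion in (3) holds. Also,
$$R(x,0)\le C\big(R(x,\lambda)+\lambda^2\big). \tag{16}$$
For $\lambda\le\frac12$ this follows by removing the points attached to $f$ and dividing the other weights and $v$ by $1-\lambda$. For $\lambda>\frac12$ it holds because $R(\cdot,0)$ is bounded.

The next proof adapts the curve selection argument for the Łojasiewicz inequality [11].

**Lemma 2** *Let $f$, $g$ and $X$ be semialgebraic, and let $f^*\in\mathbb R$. There are $\theta\in(\frac34,1)$ and $\varepsilon\in(0,1)$ such that*
$$\lambda\le(1-\lambda)|g(x)|\,\tau^{-2\theta}+R(x,\lambda)^{1/2}\,\tau^{-\theta} \tag{17}$$
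*whenever $x\in X$, $\lambda\in[0,1]$ and $\tau:=f(x)-f^*\in(0,\varepsilon)$.*

*Proof* It suffices to consider the set $S$ of pairs $(x,\lambda)$ with $\tau>0$ and $(1-\lambda)|g(x)|<\lambda\tau^{3/2}$. If the values of $\tau$ on $S$ do not accumulate at $0$, we are done. Otherwise the semialgebraic function
$$\chi(\tau)=\inf\{R(x,\lambda)/\lambda^2:\ (x,\lambda)\in S,\ f(x)-f^*=\tau\}$$
is defined for small $\tau>0$. If $\chi(\tau)/\tau^2\to\infty$, the leading exponent of $\chi$ is less than $2$, and (17) follows.

Suppose instead that $\chi(\tau)<K\tau^2$ near $0$. Select $(x,\lambda)\in S$ and all the data in (15) as semialgebraic functions of $\tau$, so that (15) is at most $K\lambda^2\tau^2$. These functions are bounded and $C^1$ near $0$.

Regularity gives $\langle\xi_j,\pm y_j'\rangle\le\varphi_j'(y_j;\pm y_j')=\pm(\varphi_j\circ y_j)'$. Hence $(\varphi_j\circ y_j)'=\langle\xi_j,y_j'\rangle$. Likewise $\langle v,y'\rangle=0$. Put $e_0=\langle v,y-x\rangle$. Differentiating $e_j$ and $e_0$, and using $(f\circ x)'=1$, we obtain
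$$\begin{aligned}\lambda+(1-\lambda)(g\circ x)'={}&\Big\langle\sum_j\alpha_j\xi_j+v,\ x'\Big\rangle+\sum_j\alpha_je_j'+e_0'\\&+\sum_j\alpha_j\langle\xi_j',x-y_j\rangle+\langle v',x-y\rangle .\end{aligned}$$

The derivatives $x',\xi_j',v'$ are $o(1/\tau)$. The factors that multiply them, weights included, are $O(\lambda\tau)$. The terms $\alpha_je_j'$ and $e_0'$ are $O(\lambda^2\tau)$. So the right side is $o(\lambda)$. On the left,
$$(1-\lambda)(g\circ x)'=O\big((1-\lambda)|g(x)|/\tau\big)=O(\lambda\tau^{1/2}).$$
Thus $\lambda=o(\lambda)$, which is impossible because $\lambda>0$ on $S$. □

**Lemma 3** *For each iteration $l$, with center $x$, there is $\lambda_l\in[0,1]$ such that $\pi_l:=g^+(x)-(1-\lambda_l)g(x)\ge0$ satisfies*
$$\pi_l+R(x,\lambda_l)+\|y^l-x\|^2\le C\delta_l. \tag{18}$$
*In (S2) and (S3), all but finitely many serious iterations also satisfy*
$$R(x,\lambda_l)+\|y^l-x\|^2\le C(\delta_l-\pi_l). \tag{19}$$

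*Proof* By induction, $\hat\ell_l=\sum_j\alpha_j\ell_j-\kappa$, with convex weights $\alpha_j$ and $\kappa\ge0$. Here each $\ell_j$ is an oracle plane at the center $x$ that satisfies (5) with its own parameter $\eta_j\le\bar\eta$. In (S3) this uses Sect. 3.3 and (2). In every setting, (2) or (6) gives $e_j\ge-\rho'b_j$ for a fixed $\rho'$. The finitely many exceptions in (S2) are absorbed into $\rho'$.

Let $\lambda_l$ be the total weight of the $f$-planes, and put $D=\sum_j\alpha_jb_j$. Then
$$\hat e:=g^+(x)-\hat\ell_l(x)=\pi_l+\sum_j\alpha_j(e_j+\eta_jb_j)+\kappa .$$
Since $|e_j|\le e_j+2\rho'b_j$, and by the optimality condition of (7),
$$\sum_j\alpha_j|e_j|\le\hat e-\pi_l+2\rho'D,\qquad \Big\|\sum_j\alpha_j\xi_j+v_l\Big\|\le\bar\mu\|y^l-x\|+\bar\eta\sqrt{2D}.$$
Rule (5) gives $\hat e\ge\omega D$, and (18) follows from (8). If all the $\ell_j$ satisfy (6), then $\hat e-\pi_l\ge\omega D$, and (19) follows in the same way. □

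For $m=1$, the test (9) reads $h(y^l,x)\le H_l(y^l)+\frac{\mu_l}2\|y^l-x\|^2$. This is a relative error criterion like that of the inner loop in [17]. The usual null step argument [14] shows that this value of $m$ is admissible.

**Proposition 1** *If there are finitely many serious steps, the last center is stationary. Otherwise $\delta_l\to0$ along the serious iterations, and every accumulation point of $\{x^k\}$ is stationary.*

*Proof* By (18), it suffices to show that the relevant values $\delta_l$ vanish or tend to zero. A serious step from an infeasible center lowers $g$ by at least $m\delta_l$. From a feasible center it lowers $f$ by that amount and preserves feasibility. Since $X$ is compact, this settles the case of infinitely many serious steps.

Suppose that all late steps are null, with center $x$. The model $H_{l+1}$ contains $\hat\ell_l$, so
$$0\le\delta_{l+1}\le\delta_l-\tfrac12\underline\mu\|y^{l+1}-y^l\|^2 .$$
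Hence $\delta_l$ converges and $y^{l+1}-y^l\to0$. The model also contains the planes of $y^l$, whose slopes are bounded. Therefore
$$g^+(x)-\delta_{l+1}\ge h(y^l,x)-C\|y^{l+1}-y^l\|+\tfrac12\underline\mu\|y^{l+1}-x\|^2 .$$
As $h(y^l,x)>g^+(x)-\delta_l$, we get $y^l\to x$. Then $h(y^l,x)\to g^+(x)$, and the same inequality gives $\delta_l\to0$. □

### 5.2 Finite length

**Theorem 2** *Under the assumptions of this section, let $g$ and $X$ be semialgebraic, and suppose that there are infinitely many serious steps. Then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $x^k$ converges to a stationary point, in each of the following cases:*

*(i) all serious iterates are infeasible;*

*(ii) $f$ is semialgebraic and some accumulation point is qualified;*

*(iii) $f$ is semialgebraic, $m=1$, and (S2) or (S3) holds.*

*Proof* We index $\delta,\lambda,\pi$ by the serious step from $x^k$ to $x^{k+1}$, and take $k$ large. In each case we use numbers $\tau_k\downarrow0$ with $\tau_k-\tau_{k+1}\ge m\delta_k>0$. Comparison with an integral gives
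$$\sum_k\delta_k\tau_k^{-\beta}<\infty\qquad(0<\beta<1). \tag{20}$$
By (18), a step with $\delta_k\ge c\tau_k^{2\beta}$ has length at most $C\sqrt{\delta_k}\le C\delta_k\tau_k^{-\beta}$. So such steps have finite total length.

(i) Put $\tau_k=g(x^k)-\lim_jg(x^j)$. Then $\lambda_k\tau_k\le\lambda_kg(x^k)=\pi_k\le C\delta_k$. Apply Lemma 2 with $g$ in place of $f$ and with $\lambda=1$. Together with (16) and (18), it gives
$$\tau_k^{2\theta}\le R(x^k,0)\le C\big(\delta_k+\delta_k^2/\tau_k^2\big).$$
Hence $\delta_k\ge c\tau_k^{1+\theta}$, and we take $\beta=(1+\theta)/2$.

In the other two cases we may now assume that the iterates are eventually feasible. Put $\tau_k=f(x^k)-\lim_jf(x^j)$ and $s_k=-g(x^k)$. Then $s_k>0$ by (9), and $\pi_k=(1-\lambda_k)s_k$.

(ii) Let $x^*$ be a qualified accumulation point. There is a ball $V$ centered at $x^*$ such that $\lambda_k\ge c$ for all large $k$ with $x^k\in V$. Otherwise (18) would give $g(x^*)=0$ and $0\in\partial g(x^*)+N_X(x^*)$.

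For these $k$, (17) and (18) imply $\delta_k\ge c\tau_k^{2\theta}$. So the steps that start in $V$ have finite total length. Since $x^*$ is an accumulation point, the sequence eventually stays in $V$.

(iii) Put $r_k=(\delta_k-\pi_k)^{1/2}$. By (19), it suffices to prove that $\sum r_k<\infty$. Increase $\theta<1$ slightly to absorb the constant in (19), and put $B_k=\delta_k\tau_k^{-2\theta}$. Then (17) gives
$$\lambda_k\le B_k+r_k\tau_k^{-\theta}. \tag{21}$$

Define $Y_k=\big(\log(\tau_k^{2\theta}/(16s_k))\big)^+$. Since $m=1$, we have $s_{k+1}\ge\delta_k$, and so $Y_{k+1}\le(-\log(16B_k))^+$. We claim that
$$\frac{r_k^2}{2\delta_k}\le Y_k-Y_{k+1}+8B_k. \tag{22}$$
If $B_k\ge1/16$, then $Y_{k+1}=0$, and the left side is at most $\frac12\le8B_k$.

If $B_k<1/16$, then $\lambda_k\le B_k+\sqrt{B_k}<\frac12$, and
$$Y_k-Y_{k+1}\ge\log\frac{\delta_k}{s_k}=\log(1-\lambda_k)+\log\frac{\delta_k}{\pi_k}\ge-2\lambda_k+\frac{r_k^2}{\delta_k}.$$
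By (21) and Young's inequality, $2\lambda_k\le4B_k+r_k^2/(2\delta_k)$. This proves (22).

Finally, since $Y_{k+1}\ge0$ and $\tau_{k+1}\le\tau_k$,
$$r_k\le\tau_k^\theta\frac{r_k^2}{2\delta_k}+\frac12\delta_k\tau_k^{-\theta}\le\tau_k^\theta Y_k-\tau_{k+1}^\theta Y_{k+1}+9\,\delta_k\tau_k^{-\theta}.$$
Summing and using (20) gives $\sum r_k<\infty$.

In all three cases the limit is stationary by Proposition 1. □

**Remark 2** With discarded aggregate planes, the run of Theorem 1 satisfies both (S1) and (S2), by Remark 1. Hence $m=1$ in Theorem 2(iii) cannot be replaced by any smaller value.

## 6 Conclusions

Quadratic data do not force the serious iterates of the infeasible proximal bundle method to converge. In the settings of Sect. 5, a divergent run on semialgebraic data must enter the feasible set and accumulate only at unqualified points. In (S2) and (S3) it must also use $m<1$, and every such $m$ admits a divergent run. Our orbit lies on a center manifold with an unstable transverse direction. We do not know whether divergence can occur from an open set of starting points.
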